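\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cB}{\mathcal B}
\newcommand{\cU}{\mathcal U}
\newcommand{\Id}{\mathrm I}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tril}{tril}
\DeclareMathOperator{\sym}{sym}

\title{Square-Root Variational Inference without Curvature Bounds:\\ Linear Convergence and a $d^{1/5}$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing linear convergence guarantees for natural-gradient Gaussian variational inference need a smooth, strongly log-concave posterior, and the global rates are polynomial in its condition number. We remove both curvature assumptions. The square-root variational Newton update converges linearly, unmodified, for every log-concave posterior whose log-density is square integrable under all Gaussians. We then give a faster method. For log-densities of polynomial growth in dimension $d$, it reduces an initial gap $\Delta\ge1$ to $\eps$ with $\widetilde O\big(d^{1/5}(\min\{\Delta,d\}^{3/10}+\log(1/\eps))\big)$ exact evaluations of the objective and its natural gradient. The condition number, when there is one, enters only through logarithms. The exponent $1/5$ comes from an eigenvalue decay that convexity alone forces on the Hessian of the objective.
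\end{abstract}

\section{Introduction}

Variational inference (VI) fits a tractable distribution to a posterior by optimization. For Gaussian approximations, natural-gradient descent (NGD) \citep{amari} uses the current covariance as a preconditioner and resembles Newton's method \citep{khanrue}. One would therefore expect it to be insensitive to the curvature of the posterior.

The available guarantees reflect this only in part. \citet[Theorem 2]{kumar} analyze the square-root variational Newton (SR-VN) update for a $\delta$-strongly convex, $M$-smooth loss, assuming that the iterates stay bounded. With $\kappa=M/\delta$, their contraction factor is at best $1-1/(\kappa d^2)$. For two related updates, \citet{lai} drop the assumption on the iterates and prove the factor $1-\Omega(\kappa_{\rm aff}^{-2})$, where $\kappa_{\rm aff}$ is the condition number in the best linear coordinates. Once the gap is polynomially small in the condition number, they obtain the factor $1-1/\widetilde O(d)$, which is sharp for those updates. \citet{park} use momentum to obtain $1-\kappa^{-1/2}$. None of these results covers a Laplace prior, a hinge or quantile loss, or a Poisson likelihood.

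Our approach is to use only the curvature that Gaussian averaging creates. We show that, near the optimum and in the Fisher metric, the $k$-th largest eigenvalue of the covariance block of the Hessian is $\widetilde O(\sqrt{d/k})$ for $k\le2\sqrt d$. This holds for every convex loss. Treating $k$ stiff directions separately and accelerating on the rest should then cost $k+(d/k)^{1/4}$ evaluations, which is $d^{1/5}$ for the best $k$. Our contributions are the following.
\begin{itemize}
\item SR-VN with a constant step size converges linearly from every initialization, without strong convexity, smoothness or bounded iterates (Theorem~\ref{thm:srvn}).
\item Under the same assumption, an annealed method needs $\widetilde O(d^{1/5})$ evaluations per digit of accuracy, after $\widetilde O(\sqrt\Delta+d^{1/5}\Delta^{3/10})$ initial evaluations (Theorem~\ref{thm:main}). This is our main result.
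\item For losses of polynomial growth, $\Delta$ can be replaced by $\min\{\Delta,d\}$ (Corollary~\ref{cor}). In the setting of the three papers above, the hidden factors are polylogarithmic in $d$, $\kappa$ and $\Delta$.
\end{itemize}

\section{Variational Inference}

Let the posterior be proportional to $e^{-\ell(\theta)}$ on $\R^d$, where $\ell$ includes the prior. For $\tau=(m,C)$ with $C$ invertible, write $q_\tau=\mathcal N(m,CC^\top)$. Up to a constant, the negative evidence lower bound is
\[
\cL(\tau)=\E\,\ell(m+Cz)-\log|\det C|,\qquad z\sim\mathcal N(0,\Id).
\]
The \emph{gap} of $\tau$ is $\cL(\tau)-\min\cL$. A \emph{query} at $\tau$ returns the exact values of
\[
\E_{q_\tau}[\ell],\qquad g=\E_{q_\tau}[\nabla\ell],\qquad H=\E_{q_\tau}[\nabla^2\ell].
\]
For non-smooth $\ell$, we define $g$ and $H$ as the gradient and Hessian of $\E_{q_\tau}[\ell]$ in $m$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and $c>0$ denotes a sufficiently small absolute constant.

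\section{Background on NGD for VI}

\subsection{Local Square-Root Coordinates}

For $a=(u,X)\in\R^d\times\R^{d\times d}$, put $|a|^2=|u|^2+\|X\|_F^2$ and
\[
\tau\oplus a=(m+Cu,\;C(\Id+X)).
\]
For symmetric $X$, the norm $|a|$ is within a factor $\sqrt2$ of the Fisher norm. We therefore call the gradient of $a\mapsto\cL(\tau\oplus a)$ at zero the \emph{natural gradient}. It equals
\[
G=(\gamma,E),\qquad \gamma=C^\top g,\qquad E=W-\Id,\qquad W=C^\top HC .
\]
The \emph{local objective} at $\tau$ is $F(a)=\cL(\tau\oplus a)$, restricted to symmetric $X$ with $\Id+X\succ0$. These coordinates reach every Gaussian, and $F$ is convex when $\ell$ is \citep{challis}. We also use
\[
\Phi(a)=F(a)-F(0)-\ip Ga,\qquad H_a=C^\top\E_{q_{\tau\oplus a}}[\nabla^2\ell]\,C=\nabla_u^2F(a).
\]

\subsection{Square-Root Variational Newton}

Let $\tril[E]$ be the lower triangle of $E$ with its diagonal halved. The SR-VN update \citep{tan,kumar} with step size $\rho$ is
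\begin{equation}\label{eq:srvn}
m_{t+1}=m_t-\rho\,C_tC_t^\top g_t,\qquad C_{t+1}=C_t-\rho\,C_t\tril[C_t^\top H_tC_t-\Id].
\end{equation}
In local coordinates this is the step $a=-\rho(\gamma,\tril[E])$.

\section{Assumptions}

\begin{assumption}[Log-concavity]\label{ass}
The loss $\ell:\R^d\to\R$ is convex, $e^{-\ell}$ is integrable, and $\E_q[\ell^2]<\infty$ for every Gaussian $q$. We normalize $\min\ell=0$.
\end{assumption}

Fix an initialization $\tau_0=(m_0,C_0)$ and an upper bound $\Delta\ge1$ on its gap. Let $\ell^\circ(\theta)=\frac12|C_0^{-1}(\theta-m_0)|^2$ and
\[
\cS=\{\tau:\cL(\tau)\le\cL(\tau_0)\},\qquad
\cS^+=\{\tau\oplus(u,X):\tau\in\cS,\ |u|\le\sqrt d,\ \|X\|_F\le\tfrac12\}.
\]
Our rates depend on the loss through one logarithmic quantity. Let $\Lambda$ be any number, larger than a suitable absolute constant, such that
\begin{equation}\label{eq:Lambda}
d+\Delta+\|\ell\|_{L^2(q_\tau)}+\|\ell^\circ\|_{L^2(q_\tau)}\le e^{\Lambda}\qquad\text{for all }\tau\in\cS^+ .
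\end{equation}
This condition is affine invariant, and some finite $\Lambda$ always satisfies it. Indeed, a convex $\ell$ with integrable $e^{-\ell}$ grows at least linearly. Hence $\cS$ and $\cS^+$ are compact, and the densities $q_\tau$ with $\tau\in\cS^+$ are dominated by a multiple of one Gaussian density. The notation $\widetilde O$ hides powers of $\Lambda$, and we abbreviate $\kappa_d=\Lambda\sqrt d$.

\paragraph{The assumption holds for standard regression models.} It covers logistic, probit, hinge, quantile and Poisson losses with a Gaussian or Laplace prior. All of these except the Poisson loss have polynomial growth, and for such losses Corollary~\ref{cor} bounds $\Lambda$ explicitly.

\section{Analysis}

We first describe the curvature of the objective and then state the convergence results. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Curvature of the Objective}

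At a point $\tau$, let $Q(a)$ be the second derivative of $t\mapsto\E_{q_{\tau\oplus ta}}[\ell]$ at zero. It is a positive semidefinite quadratic form in $a$.

\begin{lemma}[Eigenvalue Decay]\label{lem:spec}
Let $\tau\in\cS^+$ and $\|W\|\le4$.
\begin{enumerate}
\item[(i)] For all $u$ and $X$, we have $Q(u,X)\lesssim|u|^2+\Lambda\|X\|_*\|X\|_F$.
\item[(ii)] If $X_1,\dots,X_k$ are symmetric and orthonormal and $k\le2\sqrt d$, then $\sum_iQ(0,X_i)\lesssim\Lambda\sqrt{kd}$.
\end{enumerate}
\end{lemma}

The next lemma controls the Hessian on a sublevel set of $\Phi$. We need such sets, rather than Fisher balls, because a small gap bounds the error in the mean only at the scale $d^{1/4}$.

\begin{lemma}[Stability and a Polyak--\L ojasiewicz Inequality]\label{lem:ball}
Let $\tau\in\cS$ and $\|E\|\le\frac14$, and put $\cB=\{a:\Phi(a)\le\Lambda^{-4}\}$. Every $a=(u,X)\in\cB$ satisfies
\begin{enumerate}
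\item[(i)] $\|X\|_F^2+|u|^2/\kappa_d\lesssim\Phi(a)$;
\item[(ii)] $\nabla^2F(a)\preceq2\nabla^2F(0)+\Id$ and $\|H_a-W\|\lesssim\Lambda^{3/2}\sqrt{\Phi(a)}$;
\item[(iii)] $|\nabla F(a)-G-\nabla^2F(0)a|\lesssim\Lambda\Phi(a)$.
\end{enumerate}
Moreover, with $\varrho(\tau)=\kappa_d|\gamma|^2+\|E\|_F^2$:
\begin{enumerate}
\item[(iv)] if $\varrho(\tau)\le c\Lambda^{-4}$, then $\Phi\lesssim\varrho(\tau)$ on $\{F\le F(0)+\varrho(\tau)\}$, and the gap of $\tau$ is $O(\varrho(\tau))$.
\end{enumerate}
\end{lemma}

\subsection{Convergence of SR-VN}

\begin{theorem}[Global Convergence of SR-VN]\label{thm:srvn}
Let Assumption~\ref{ass} hold, and let $0<\rho\le c/(\Lambda^2(\sqrt d+\Delta))$. Then the iterates \eqref{eq:srvn} stay in $\cS$, and their gaps $\Delta_t$ satisfy
\[
\Delta_{t+1}\le\Big(1-\frac{c\,\rho}{\Lambda\sqrt d\,(1+\Lambda^4\Delta_t)}\Big)\Delta_t\qquad\text{for all }t\ge0.
\]
\end{theorem}

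This extends Theorem 2 of \citet{kumar} to the same algorithm without their Assumptions 2--4. From a constant gap it gives $\widetilde O(d\log(1/\eps))$ iterations. We now lower the factor $d$ to $d^{1/5}$.

\subsection{Convergence of an Annealed Method}

We move from $q_{\tau_0}$ to the posterior along the losses
\[
\ell_s=\frac{\ell+s\,\ell^\circ}{1+s},\qquad s\downarrow0 .
\]
Solving each intermediate problem would cost $\widetilde O(d^{1/5})$ queries per step. It is cheaper to let $\|E\|_F$ be as large as a tolerance $B\ge1$ and to keep only the operator norm of $E$ small. We enforce this with the potential
\[
\Psi(E)=\tr(e^{pE^2}-\Id),\qquad p=\Lambda^5,
\]
and take steps of size $\omega=\Lambda^{-8}$.

Each step minimizes the local objective plus a penalty built from $E$ and $B$. Define
\[
D=e^{pE^2},\qquad \cD X=\tfrac12(DX+XD),\qquad \Gamma=\max\{B,\sqrt p\,\|DE\|_F\},\qquad Y=\frac{DE}{\|DE\|_F}.
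\]
Split a symmetric matrix as $X=tY+X'$ with $\ip E{X'}=0$. Let $\vartheta=\min\{1,\omega/\ip EY\}$. Choose a smooth function $\chi$ with $0\le\chi''\le2\omega^{-2}$, with $\chi(v)=v$ for $v\ge0$, and with $\chi'(v)=\vartheta$ for $v\le-\omega^2$. The penalty is
\begin{equation}\label{eq:pen}
P(X)=\chi(\ip EX)-\ip EX+\tfrac12R(X),\qquad R(X)=\Gamma\ip{X'}{\cD^{-1}X'}.
\end{equation}
If $E=0$, we set $t=0$, $X'=X$ and $P=R/2$. In all cases $P$ is convex, $P\ge0$ and $P(0)=0$. The $\chi$ term shrinks $E$ slightly, and $R$ improves the conditioning of the step.

\begin{algorithm}[ht]
\caption{Annealed Square-Root VI (\textsc{Solve} is the routine of Lemma~\ref{lem:solve})}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $\Lambda$, $\Delta$, $\eps$. Initialize $\tau\leftarrow\tau_0$, $s\leftarrow e^{4\Lambda}$, $B\leftarrow\sqrt\Delta$.
\WHILE{$s>0$ or $B>1$}
\STATE Compute $E$ for the loss $\ell_s$ at $\tau$, and build $P$ from $E$ and $B$ by \eqref{eq:pen}.
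\STATE If $s>e^{-4\Lambda}$, set $s\leftarrow(1-\omega/B)s$. Else if $s>0$, set $s\leftarrow0$. Else set $B\leftarrow\max\{1,B-\omega/32\}$.
\STATE $\tau\leftarrow\tau\oplus\textsc{Solve}(F+P)$, where $F$ is the local objective of the new $\ell_s$.
\ENDWHILE
\WHILE{$\varrho(\tau)>c\,\eps$}
\STATE $\tau\leftarrow\tau\oplus\textsc{Solve}(F)$, where $F$ is the local objective of $\ell$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Global Convergence with Exponent $1/5$]\label{thm:main}
Let Assumption~\ref{ass} hold and let $0<\eps\le\frac12$. Algorithm~\ref{alg} is deterministic and returns a point with gap at most $\eps$ after at most
\[
\Lambda^{O(1)}\Big(\sqrt\Delta+d^{1/5}\Delta^{3/10}+d^{1/5}\log\frac1\eps\Big)\quad\text{queries.}
\]
\end{theorem}

\begin{corollary}[Polynomial Growth]\label{cor}
Let $\ell$ be convex with minimum zero. Suppose that for some $A,\nu\ge2$,
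\[
|x|/A-A\le\ell(m_0+C_0x)\le A(1+|x|)^\nu\qquad\text{for all }x.
\]
Then a point with gap at most $\eps$ can be found with
\[
(\nu\log(Ad))^{O(1)}\;d^{1/5}\Big(\min\{\Delta,d\}^{3/10}+\log\frac1\eps\Big)\quad\text{queries.}
\]
If $\kappa^{-1}\Id\preceq C_0^\top\nabla^2\ell\,C_0\preceq\kappa\Id$, the growth condition holds with $\nu=2$ and $A=O(\kappa^3(d+\Delta))$.
\end{corollary}

The last hypothesis holds with $\kappa=M/\delta$ for $C_0=M^{-1/2}\Id$. It holds with $\kappa=\kappa_{\rm aff}$ for the inverse-Hessian initialization of \citet{lai}.

\section{Related Works}

\paragraph{Convergence analysis.} The Gaussian natural-gradient flow is studied by \citet{chen}, and stochastic NGD by \citet{wu} and \citet{sun}. The closest work is \citet{lai}. At the optimum of a smooth, strongly log-concave problem, they identify $\log\kappa+\sqrt{d\log\kappa}$ as the scale governing the linearized flow. Our $\kappa_d$ is the counterpart of this scale, and Theorem~\ref{thm:srvn} matches the dimension dependence of their local rate. The decay in $k$ in Lemma~\ref{lem:spec} is what lets us go further. \citet{park} show that $\kappa^{1-o(1)}$ \emph{pointwise} evaluations of $\ell$ can be necessary in dimension $O(\log^2\kappa)$. Bounds like ours therefore require access to the expectations.

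\paragraph{Techniques.} Our Hessian estimates are in the spirit of self-concordance \citep{nn,bach} and of the Hessian stability of Gaussian convolutions \citep{jst}. Lemma~\ref{lem:trunc} adapts the proof of the level-$k$ inequalities \citep{odonnell}. The annealing path is the usual geometric one \citep{neal}. A count of about $\sqrt\Delta$ path-following steps is known for self-concordant functions \citep{dn}, and exponential centrality potentials come from linear programming \citep{ls,cls}. The local solver combines the center-of-gravity method \citep[see][Section 2.1]{bubeck} with the line search of geometric descent \citep{bls}; \citet{bl} use a related combination. Trading outlying eigenvalues against the remaining condition number is classical for conjugate gradients \citep{axelsson}.

\section{Discussion and Conclusion}

Log-concavity and a moment condition suffice for linear convergence of SR-VN. They also suffice for a method that spends $\widetilde O(d^{1/5})$ queries per digit of accuracy.

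Theorem~\ref{thm:main} is a statement about queries. The algorithm uses objective values, which SR-VN does not. Between queries it computes centroids of Gaussians restricted to polyhedra; these computations do not involve $\ell$, and we do not count their cost. The powers of $\Lambda$ are large, and we make no claim about practical speed. When $\kappa$ is small compared with $d$, the dimension-free bound of \citet{park} can be better. We prove no lower bound, so the optimality of the exponents $1/5$ and $3/10$ is open.

\appendix

\section{Gradient Calculations}\label{app:grad}

This appendix and the proofs of Lemmas~\ref{lem:spec} and~\ref{lem:ball} use only the convexity of the loss and its $L^2$ bound on $\cS^+$. They therefore apply to every $\ell_s$, with the same $\cS$ and $\Lambda$.

Fix $\tau\in\cS^+$, and let $U(z)=\ell(m+Cz)$ and $h=\nabla^2U$, so that $\E h=W$. When bounding derivatives of $\cL$ at $\tau$, we may assume that $U$ is smooth, that its derivatives are square integrable, and that $\|U\|_{L^2}\le2e^\Lambda$. To justify this, convolve $\ell$ with a compactly supported mollifier. Convexity is preserved, and all derivatives of $\cL$ converge as the support shrinks.

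\subsection{Derivatives in Local Coordinates}

For $a=(u,X)$, let $v_a=u+Xz$ and $\varsigma_a=z^\top v_a-\tr X$. Gaussian integration by parts gives $\E[v_a^\top\nabla\phi]=\E[\varsigma_a\phi]$. Hypercontractivity gives $\|\varsigma_a\|_{L^q}\le\sqrt2\,q|a|$ for $q\ge2$. The function $f(a)=\E\,U(z+v_a)$ has derivatives
\begin{align}
f''(0)[a,b]&=\E[v_a^\top hv_b],\qquad\text{so that }Q(a)=f''(0)[a,a],\notag\\
f'''(0)[a,b,b']&=\E[\varsigma_{b'}\,v_a^\top hv_b]-f''(0)[X_ab',b]-f''(0)[a,X_bb'].\label{eq:third}
\end{align}
Here a matrix multiplies both components of a pair. The tensor $\E[(z_iz_j-\delta_{ij})h_{kl}]=\E[\partial_{ijkl}U]$ is fully symmetric. Hence, for any square matrix $X$,
\begin{equation}\label{eq:swap}
Q(0,X)=\tr(X^\top WX)+\E[\varsigma_{(0,X)}\ip hX].
\end{equation}
Derivatives at another point $y=(u_y,X_y)$ follow from
\begin{equation}\label{eq:chart}
\tau\oplus(y+a)=(\tau\oplus y)\oplus(\Id+X_y)^{-1}a .
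\end{equation}
In particular, let $(\gamma_+,E_+)$ be the natural gradient at $\tau\oplus a$, and let $\sym$ denote the symmetric part. Then
\begin{equation}\label{eq:gradF}
\nabla F(a)=\big((\Id+X)^{-1}\gamma_+,\ \sym[(\Id+X)^{-1}E_+]\big).
\end{equation}
So one query gives $F(a)$ and $\nabla F(a)$. Also, Bessel's inequality for the Hermite expansion of $U$ gives $|G|\lesssim e^\Lambda$.

\subsection{A Moment Inequality}

\begin{lemma}\label{lem:trunc}
Let $Z(z)\succeq0$ and $T(z)$ be symmetric matrix polynomials of degree at most two, of sizes $d$ and at most $d$. Suppose that $(\E\|T\|^q)^{1/q}\le q$ for all $q\ge\Lambda$. Then, with $\zeta=(\E\|Z\|_F^4)^{1/4}$,
\[
\E\big[\ip hZ\,\|T\|\big]\lesssim\Lambda\big(\E\ip hZ+e^{-2\Lambda}\zeta\big).
\]
\end{lemma}

\begin{proof}
Let $\partial_i^*=z_i-\partial_i$. A polynomial $\phi$ of degree $n$ satisfies $\|\partial_i^*\phi\|_{L^2}\le\sqrt{n+1}\,\|\phi\|_{L^2}$, by its Hermite expansion. Thus
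\[
|\E[h_{ij}\phi]|=|\E[U\partial_i^*\partial_j^*\phi]|\le2e^\Lambda(n+2)\|\phi\|_{L^2}.
\]
Take an even $q\in[\Lambda,\Lambda+2]$ and apply this to $\phi=Z_{ij}\tr T^q$. Since $\ip hZ\ge0$,
\[
\E[\ip hZ\|T\|^q]\le\E[\ip hZ\tr T^q]\le2e^\Lambda(2q+4)\,d^2\,\zeta\,(4q)^q\le O(\Lambda)^q\,e^{-2\Lambda}\zeta .
\]
H\"older's inequality now bounds $\E[\ip hZ\|T\|]$ by $O(\Lambda)(\E\ip hZ)^{1-1/q}(e^{-2\Lambda}\zeta)^{1/q}$.
\end{proof}

\section{Analysis Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:spec}}

(i) Let $Z=\frac12((XX^\top)^{1/2}+(X^\top X)^{1/2})$. The singular value decomposition gives $|\ip hX|\le\ip hZ$, $\tr Z=\|X\|_*$ and $\|Z\|_F\le\|X\|_F$. Now use $Q(u,X)\le2Q(u,0)+2Q(0,X)$, identity \eqref{eq:swap} and Lemma~\ref{lem:trunc}:
\[
Q(a)\lesssim\|W\|\,|a|^2+\Lambda\|X\|_F\big(\ip WZ+\|X\|_F\big).
\]
This proves (i). With no assumption on $W$, it also gives
\begin{equation}\label{eq:Qgen}
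Q(a)\lesssim\Lambda(1+\|W\|_F)|a|^2 .
\end{equation}

(ii) Let $\Pi$ project onto the eigenspaces of $\sum_iX_i^2$ with eigenvalue at most one. This matrix has trace $k$, so $\Id-\Pi$ has rank at most $k$. Put $\bar X_i=\Pi X_i\Pi$. Then $X_i-\bar X_i$ has rank at most $2k$ and Frobenius norm at most one. By (i),
\[
\textstyle\sum_iQ(0,X_i-\bar X_i)\lesssim\Lambda k^{3/2}\lesssim\Lambda\sqrt{kd}.
\]
It remains to treat the $\bar X_i$. Their Gram matrix is at most $\Id$, and $S=\sum_i\bar X_i^2$ satisfies $S\preceq\Id$ and $\tr S\le k$. Set
\[
\beta=\sqrt{k/d},\qquad Z=\beta\Id+S/\beta,\qquad Y_i=Z^{-1/2}\bar X_iZ^{-1/2},\qquad T(z)=\textstyle\sum_i\varsigma_{(0,\bar X_i)}Y_i .
\]
Then $\tr Z\le2\sqrt{kd}$. Since $Z^{-1}\preceq\Id/\beta$, we also have $\sum_iY_i^2\preceq Z^{-1/2}(S/\beta)Z^{-1/2}\preceq\Id$.

We claim that $(\E\|T\|^q)^{1/q}\lesssim q$ for $q\ge\Lambda$. We use the following bound \citep[Theorem 4.1.1]{tropp}. If $N$ is an $n\times n'$ matrix with centered jointly Gaussian entries, $\E NN^\top\preceq\Id$ and $\E N^\top N\preceq\Id$, then $\Pr(\|N\|\ge t)\le(n+n')e^{-t^2/2}$. For sizes $O(d)$, this gives $(\E\|N\|^q)^{1/q}\lesssim\sqrt q$.

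Let $\tilde z$ be an independent copy of $z$. The vectors $x=(z-\tilde z)/\sqrt2$ and $x'=(z+\tilde z)/\sqrt2$ are independent standard Gaussians. Since $\E T=0$, Jensen's inequality gives
\[
\E\|T\|^q\le\E\|T(z)-T(\tilde z)\|^q=2^q\,\E\big\|\textstyle\sum_i(x^\top\bar X_ix')Y_i\big\|^q .
\]
Given $x'$, the coefficients $x^\top\bar X_ix'$ are centered Gaussian with covariance $N^\top N\preceq\|N\|^2\Id$, where $N=[\bar X_1x',\dots,\bar X_kx']$. Replacing this covariance by $\|N\|^2\Id$ can only increase the expectation of a convex function. By the Gaussian matrix bound, the conditional $L^q$ norm is then $O(\sqrt q\,\|N\|)$. The same bound applies to $N$, because $\E NN^\top=S$ and $\E N^\top N$ is the Gram matrix. This proves the claim.

Finally, $\sum_i\varsigma_{(0,\bar X_i)}\bar X_i=Z^{1/2}TZ^{1/2}\preceq\|T\|Z$. By \eqref{eq:swap} and Lemma~\ref{lem:trunc},
\[
\textstyle\sum_iQ(0,\bar X_i)\lesssim k+\E[\ip hZ\|T\|]\lesssim k+\Lambda\tr Z\lesssim\Lambda\sqrt{kd}.\tag*{$\square$}
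\]

\subsection{Proof of Lemma~\ref{lem:ball}}

Let $\cU=\{y=(u,X):|u|\le\sqrt d,\ \|X\|_F\le\frac12,\ \|H_y-\Id\|\le\frac12\}$, and write $\|b\|_y^2=F''(y)[b,b]$. For $y\in\cU$, Lemma~\ref{lem:spec} applies at $\tau\oplus y$, and \eqref{eq:chart} transfers its bounds to $y$ with a constant loss. The entropy contributes at least $\frac49\|X_b\|_F^2$ to $\|b\|_y^2$. Moreover,
\[
\tfrac12|u_b|^2\le\|(u_b,0)\|_y^2\le2\|b\|_y^2+2\|(0,X_b)\|_y^2\le2\|b\|_y^2+O(\kappa_d)\|X_b\|_F^2 .
\]
Therefore
\begin{equation}\label{eq:sandwich}
\|X_b\|_F^2+|u_b|^2/\kappa_d\lesssim\|b\|_y^2\lesssim\kappa_d|b|^2\qquad(y\in\cU).
\end{equation}
Next we show that
\begin{equation}\label{eq:sc}
|F'''(y)[a,b,b']|\lesssim\Lambda\,\|a\|_y\,\|b\|_y\,|b'|\qquad(y\in\cU).
\end{equation}
Apply \eqref{eq:third} at $\tau\oplus y$. By Cauchy--Schwarz and Lemma~\ref{lem:trunc}, its first term is at most
\[
O(\Lambda)|b'|\,(Q(a)+e^{-2\Lambda}|a|^2)^{1/2}(Q(b)+e^{-2\Lambda}|b|^2)^{1/2}.
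\]
For the second term, $\|X_aX_{b'}\|_*\le\|X_a\|_F\|X_{b'}\|_F$ and Lemma~\ref{lem:spec}(i) give $Q(X_ab')\lesssim\Lambda\|X_a\|_F^2|b'|^2$. That term is thus $O(\sqrt\Lambda\,\|X_a\|_F|b'|\sqrt{Q(b)})$, and the third term is symmetric to it. The entropy contributes $O(\|X_a\|_F\|X_b\|_F|b'|)$. Together with \eqref{eq:sandwich}, these bounds give \eqref{eq:sc}.

Let $a\in\cB$, and suppose first that the segment $[0,a]$ lies in $\cU$. Put $\phi(t)=\|a\|_{ta}^2$, so that $\Phi(a)=\int_0^1(1-t)\phi(t)\,dt$. Then \eqref{eq:sandwich} gives (i) and $\sup\phi\lesssim\kappa_d^2\Phi(a)$. Taylor's formula and \eqref{eq:sc} give (iii). Splitting the integral at $1-1/\kappa_d$ and using Cauchy--Schwarz,
\[
\int_0^1\sqrt{\phi}\,dt\le\sqrt{\Phi(a)\log\kappa_d}+\kappa_d^{-1}\sup\sqrt\phi\lesssim\sqrt{\Lambda\Phi(a)} .
\]
By \eqref{eq:sc}, the derivative of $\log(\|b\|_{ta}^2+|b|^2)$ in $t$ is $O(\Lambda\sqrt{\phi(t)})$. Its total change is thus $O(\Lambda^{3/2}\sqrt{\Phi(a)})=O(\Lambda^{-1/2})$. This proves the first part of (ii). The choice $b=(u_b,0)$ proves the second.

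For large $\Lambda$, (i) and (ii) place $a$ in the interior of $\cU$. Since $\cB$ is convex and contains zero, no segment from zero within $\cB$ can reach the boundary of $\cU$. Hence $\cB\subset\cU$, and (i)--(iii) hold throughout $\cB$.

For (iv), write $\varrho=\varrho(\tau)$. By (i), $|\ip Ga|\lesssim\sqrt{\varrho\,\Phi(a)}$ on $\cB$, so $F(a)-F(0)\ge\frac12\Phi(a)-O(\varrho)$ there. This exceeds $\varrho$ on the boundary of $\cB$. By convexity, $\{F\le F(0)+\varrho\}\subset\cB$, and both claims follow from the same inequality.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:srvn}}

Let $\tau\in\cS$ and $|a|\le c/\Lambda$, where $X$ need not be symmetric. By \eqref{eq:third}, \eqref{eq:chart} and Lemma~\ref{lem:trunc}, every unit vector $v$ satisfies
\[
|\tfrac{d}{dt}v^\top H_{ta}v|\lesssim\Lambda|a|(v^\top H_{ta}v+1),\qquad t\in[0,1].
\]
Hence $H_{ta}\preceq2W+\Id$. Applying \eqref{eq:Qgen} along the segment gives
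\begin{equation}\label{eq:descent}
\cL(\tau\oplus a)\le\cL(\tau)+\ip Ga+O(\Lambda)(\sqrt d+|G|)|a|^2 .
\end{equation}
The choice $a=-cG/(\Lambda(\sqrt d+|G|))$ shows that $\Delta\gtrsim|G|^2/(\Lambda(\sqrt d+|G|))$. So $|G|\lesssim\sqrt d+\Lambda\Delta$ on $\cS$.

The SR-VN step has $|a|\le\rho|G|$ and $\ip Ga=-\rho(|\gamma|^2+\frac12\|E\|_F^2)$. For the stated $\rho$, \eqref{eq:descent} applies and gives $\Delta_{t+1}\le\Delta_t-\frac\rho4|G_t|^2$. In particular, the iterates stay in $\cS$. Finally, Lemma~\ref{lem:ball}(iv) gives
\[
\kappa_d|G_t|^2\ge\varrho(\tau_t)\gtrsim\min\{\Delta_t,\Lambda^{-4}\}\ge\frac{\Delta_t}{1+\Lambda^4\Delta_t}.\tag*{$\square$}
\]

\subsection{The Local Solver}

Consider a Euclidean space with a given vector $Y$, possibly zero. We say that a quadratic form $\mathcal M$ has \emph{type} $(k,\lambda)$ if $\sum_{i=1}^k\mathcal M(v_i)\le k\lambda$ for all orthonormal $v_1,\dots,v_k$ orthogonal to $Y$. Throughout, $1\le k,\lambda\le e^{O(\Lambda)}$. The solver knows $Y$, $k$ and $\lambda$, but not $\mathcal M$.

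\begin{lemma}\label{lem:cut}
Let $J$ be convex with $J(0)-\min J\le e^{O(\Lambda)}$. Suppose that $c\,\Id\preceq\nabla^2J\preceq\mathcal M\preceq e^{O(\Lambda)}\Id$ on the compact set $S=\{J\le J(0)+1\}$, where $\mathcal M$ has type $(k,\lambda)$. Suppose that an oracle returns an upper bound on $J$ at every point, and returns $J$ and $\nabla J$ within $\zeta$ on $S$. For every constant $n$ there is a constant $n'$ with the following property. If $\zeta=e^{-n'\Lambda}$, then $\Lambda^{O(1)}(k+\lambda/k)$ oracle calls suffice to minimize $J$ within $e^{-n\Lambda}$.
\end{lemma}

\begin{proof}
We show how to pass from a point $x_0$ with gap at most $\epsilon\ge e^{-n\Lambda}$ to a point with gap at most $\epsilon/2$. This is repeated $O(\Lambda)$ times, starting at zero. Call a quantity \emph{negligible} if it is at most $e^{O(\Lambda)}\zeta$, with an exponent independent of $n'$. We choose $n'$ so large that all accumulated negligible errors are below $e^{-n\Lambda}/100$.

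Let $\mu=\mathcal N(x_0,\sigma^2\Id)$ with $\sigma^2=c\,\epsilon k/(\lambda\Lambda)$. Start with $x=x_0$, with $V=\mathrm{span}\{Y\}$, and with $\mathcal K$ equal to the whole space. Perform the following round $N$ times, where $N$ is a large constant multiple of $\Lambda(k+\lambda/k)$.
\begin{enumerate}
\item Let $\bar x$ be the centroid of $\mu$ restricted to $\mathcal K$. Find $y\in S$ at negligible distance from the minimizer $y^\circ$ of $J$ on $[x,\bar x]$. Let $\tilde g$ be the computed gradient at $y$, and set $x\leftarrow y$.
\item Replace $\mathcal K$ by $\mathcal K\cap\{w:\ip{\tilde g}{w-\bar x}\le0\}$.
\item Let $v$ be the projection of $\tilde g$ onto $V^\perp$. If $|v|^2>\lambda\epsilon/k$, add $v$ to $V$ and test the point $y-v/\lambda$. If its computed value is below that of $y$ by at least $|v|^2/(4\lambda)$, set $x\leftarrow y-v/\lambda$.
\end{enumerate}
The value $J(x)$ never increases by more than a negligible amount.

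\emph{The line search.} Under a log-concave density, every half-space containing the centroid has probability at least $1/e$ \citep[Lemma 5.12]{lv}. So each cut with $\tilde g\ne0$ keeps a fraction between $1/e$ and $1-1/e$ of $\mu(\mathcal K)$. In particular $\mu(\mathcal K)\ge e^{-N}$, which implies $|\bar x-x_0|\le\sigma\sqrt{2N}\le e^{O(\Lambda)}$.

Step 1 can therefore be done with $O(\Lambda)$ bisections. If the computed value at a trial point exceeds that at zero by more than $\frac12$, then $y^\circ$ lies on the side of $x$. Otherwise the point is in $S$. If the computed slope there is at most $\zeta$ in absolute value, we stop, since strong convexity puts the point within $O(\zeta)$ of $y^\circ$. If not, the slope has the correct sign. If we never stop, we take the end of the final bracket nearer to $x$.

\emph{The subspace stays small.} Each successful test lowers the computed value by more than $\epsilon/(4k)$, so there are at most $5k$ of them. If $\mathcal M(v)\le\lambda|v|^2$, Taylor's formula shows that the tested segment stays in $S$ and that $J$ drops by at least $|v|^2/(3\lambda)$. Hence a failed test has $\mathcal M(v)>\lambda|v|^2$. The tested directions are orthogonal to each other and to $Y$, so fewer than $k$ tests fail. The final $V$ thus has dimension at most $6k$. Every $\tilde g$ has a component in the final $V^\perp$ of squared norm at most $\lambda\epsilon/k$.

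\emph{The cuts force progress.} Suppose that every $y^\circ$ has gap at least $\epsilon/3$, and let $x_*$ minimize $J$. Optimality on the segment gives $\ip{\nabla J(y^\circ)}{\bar x-y^\circ}\ge0$. By convexity, $\ip{\nabla J(y^\circ)}{x_*-\bar x}\le-\epsilon/3$. Hence $\ip{\tilde g}{x_*-\bar x}\le-\epsilon/4$ in every round. The final $\mathcal K$ therefore contains $x_*+\mathcal Z$, where
\[
\mathcal Z=\{w:|\ip{\tilde g}w|\le\epsilon/4\text{ for all $N$ computed gradients }\tilde g\}.
\]
Let $w\sim\mathcal N(0,\sigma^2\Id)$. Since $|\tilde g|\le e^{O(\Lambda)}$, the component of $w$ in $V$ has norm at most $\epsilon/(8\max|\tilde g|)$ with probability at least $e^{-O(k\Lambda)}$. The component in $V^\perp$ is independent of it, and its inner product with each $\tilde g$ has variance at most $c\epsilon^2/\Lambda$. By a union bound, all these products are at most $\epsilon/8$ in absolute value with probability at least $\frac12$. Since $\mathcal Z$ is symmetric and $|x_*-x_0|^2\lesssim\epsilon$,
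\[
(1-1/e)^N\ge\mu(x_*+\mathcal Z)\ge e^{-|x_*-x_0|^2/(2\sigma^2)}\Pr(w\in\mathcal Z)\ge e^{-O(\Lambda(k+\lambda/k))}.
\]
This contradicts the choice of $N$. So some $y^\circ$ has gap below $\epsilon/3$, and the final $x$ has gap at most $\epsilon/2$.
\end{proof}

We apply this lemma after minimizing out the mean.

\begin{lemma}[\textsc{Solve}]\label{lem:solve}
Let $F$ be the local objective of some $\ell_s$ at $\tau\in\cS$, with $\|E\|\le\frac14$. Let $P$ be a known smooth convex function with $P(0)=0$. Let $\|\cdot\|_\diamond$ be a known Euclidean norm with $\|X\|_F\lesssim\|X\|_\diamond\le e^{O(\Lambda)}\|X\|_F$. Suppose that:
\begin{enumerate}
\item[(a)] for a known $0<\varrho\lesssim\Lambda^{-5}$, we have $\Phi\lesssim\varrho$ on $\{F+P\le F(0)+\varrho\}$;
\item[(b)] $\|X\|_F^2+\nabla^2P[X,X]\gtrsim\|X\|_\diamond^2$ everywhere;
\item[(c)] $2Q(0,X)+3\|X\|_F^2+\nabla^2P[X,X]\le\mathcal M(X)\le e^{O(\Lambda)}\|X\|_\diamond^2$ everywhere, for a form $\mathcal M$ of type $(k,\lambda)$ with respect to $\|\cdot\|_\diamond$.
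\end{enumerate}
Then $\Lambda^{O(1)}(k+\lambda/k)$ queries give a point $a$ with $(F+P)(a)\le F(0)$ and $|\nabla(F+P)(a)|\le e^{-3\Lambda}\sqrt\varrho$.
\end{lemma}

\begin{proof}
Let $J(X)=\min_uF(u,X)+P(X)$, with minimizer $u(X)$. We set $J=\infty$ unless $\Id+X\succ0$. If $J(X)\le F(0)+\varrho$, then $(u(X),X)\in\cB$ by (a). The Hessian of $\min_uF$ is a Schur complement of $\nabla^2F$. So at such $X$, \eqref{eq:sandwich}, Lemma~\ref{lem:ball}(ii), (b) and (c) give $c\|\cdot\|_\diamond^2\le\nabla^2J\le\mathcal M$. Since $\|X\|_F^2\lesssim\varrho$ there, also $J(0)-\min J\le e^{O(\Lambda)}\varrho$.

To evaluate $J$ at $X$, start from
\[
\hat u=-W^{-1}\big[\gamma+\kappa_d\big(\nabla_uF(0,X/\kappa_d)-\gamma\big)\big]
\]
and take $O(\Lambda)$ steps $u\leftarrow u-\nabla_uF(u,X)$. Return the value and the $X$-gradient of $F+P$ at the last point. The returned value is always at least $J(X)$.

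Suppose that $J(X)\le F(0)+\varrho$. Apply Lemma~\ref{lem:ball}(iii) at $(u(X),X)$, where $\nabla_uF=0$, and at $(0,X/\kappa_d)$, where $\Phi\lesssim\varrho/\kappa_d$. This gives $|\hat u-u(X)|\lesssim\Lambda\varrho$. By Lemma~\ref{lem:ball}(ii) and \eqref{eq:sc}, within this distance of $u(X)$ we have
\[
\|H_{(u,X)}-\Id\|\le\tfrac14+O(\Lambda^{3/2}\sqrt\varrho+\Lambda^2\varrho)\le\tfrac12 .
\]
Each step therefore halves $|u-u(X)|$. For any constant $n'$, the returned value and gradient are accurate to $e^{-n'\Lambda}\varrho$ after $O(\Lambda)$ steps.

Lemma~\ref{lem:cut}, applied to $J(\sqrt\varrho\,\cdot)/\varrho$, now yields a point $a$ that minimizes $F+P$ within $2e^{-n\Lambda}\varrho$. If its value exceeds $F(0)$, we return zero instead, which is then at least as good. The function $F+P$ is $e^{O(\Lambda)}$-smooth on its sublevel set, so a large constant $n$ gives the gradient bound.
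\end{proof}

\subsection{One Annealing Step}

Let $K(\tau)=\mathrm{KL}(q_\tau\|q_{\tau_0})$. Up to a constant, the objective of $\ell_s$ is $(\cL+sK)/(1+s)$. Write $G_s=(\gamma,E)$ for its natural gradient at $\tau$. The first loop of Algorithm~\ref{alg} maintains
\begin{equation}\label{eq:inv}
\cL(\tau)+sK(\tau)\le\cL(\tau_0),\qquad|\gamma|\le e^{-2\Lambda},\qquad\Psi(E)\le4B^2 .
\end{equation}

\begin{lemma}\label{lem:step}
One pass through the first loop preserves \eqref{eq:inv} and uses $\Lambda^{O(1)}(1+(d/B^2)^{1/5})$ queries.
\end{lemma}

\begin{proof}
Let $s'$ be the new value of $s$, and let $F$, $\Phi$ and $Q$ refer to $\ell_{s'}$. From \eqref{eq:inv} we get $\tau\in\cS$, $sK(\tau)\le\Delta$, $\|E\|_F\le B$ and $\|E\|\lesssim\Lambda^{-2}$. The inequalities $e^{x^2}-1\le|x|e^{x^2}$ and $e^{x^2}-1\le x^2e^{2x^2}$ give
\begin{equation}\label{eq:D}
\|D-\Id\|_F\le\Gamma,\qquad\|D\|\le2\Gamma,\qquad\Psi(E)\le p\|DE\|_F^2 .
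\end{equation}
Also $\Gamma\le e^{O(\Lambda)}$, because $\|D\|\le1+4B^2$. Write $|X|_D^2=\tr(DX^2)=\ip X{\cD X}$. If $E=0$, the terms involving $Y$ and $\chi$ below are absent.

\emph{Step 1: the change of loss is small.} Let $b=G_{s'}-(0,E)$. We claim that
\begin{equation}\label{eq:drift}
\|X_b\|_F\lesssim\omega,\qquad|\ip ba|\lesssim\omega\sqrt{\Phi(a)}\quad\text{for }a\in\cB .
\end{equation}
The first bound ensures that Lemma~\ref{lem:ball} applies to $F$. If $G_K$ is the natural gradient of $K$, then
\[
b=(\gamma,0)+\frac{s-s'}{1+s'}(G_s-G_K).
\]
If $s\le e^{-4\Lambda}$, then $|b|\lesssim e^{-2\Lambda}$, and \eqref{eq:drift} follows from Lemma~\ref{lem:ball}(i).

Otherwise $B=\sqrt\Delta$, and the coefficient above is at most $2\alpha\omega/B$, where $\alpha=s/(1+s)$. Put $N=C_0^{-1}C$ and $w=C_0^{-1}(m-m_0)$, and let $x_i$ be the eigenvalues of $N^\top N$. Then
\[
G_K=(N^\top w,\ N^\top N-\Id),\qquad2K=|w|^2+\textstyle\sum_i(x_i-1-\log x_i).
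\]
Convexity of $\ell$ gives $\alpha N^\top N\preceq\Id+E\preceq2\Id$. Since $(x-1)^2\le2\max\{1,x\}(x-1-\log x)$, we obtain $\alpha^2\|N^\top N-\Id\|_F^2\le8\alpha K\le8B^2$. Hence $\|X_b\|_F\lesssim\omega$. The quadratic part of $\ell_{s'}$ alone gives $\Phi(a)\ge\alpha|Nu|^2/4$. Thus
\[
\alpha|\ip{N^\top w}u|\le\sqrt{\alpha|w|^2}\sqrt{\alpha|Nu|^2}\lesssim B\sqrt{\Phi(a)}.
\]
Lemma~\ref{lem:ball}(i) handles the remaining terms in \eqref{eq:drift}.

\emph{Step 2: the sublevel set is small.} By \eqref{eq:D}, $\|X'\|_F^2\le2R(X)$, and so $t^2\lesssim\|X\|_F^2+R(X)$. Also $\chi(v)\ge\vartheta v-\omega^2$ and $\vartheta|\ip EX|\le\omega|t|$. For $a\in\cB$, these bounds, \eqref{eq:drift} and Lemma~\ref{lem:ball}(i) give
\[
(F+P)(a)-F(0)=\Phi(a)+\ip ba+\chi(\ip EX)+\tfrac12R(X)\ge\tfrac14\big(\Phi(a)+R(X)\big)-O(\omega^2).
\]
The right side exceeds $\omega^2$ on the boundary of $\cB$. By convexity,
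\begin{equation}\label{eq:level}
\Phi+R\lesssim\omega^2\quad\text{on }\{F+P\le F(0)+\omega^2\}.
\end{equation}

\emph{Step 3: the cost.} We apply Lemma~\ref{lem:solve} with $\varrho=\omega^2$ and
\[
\|X\|_\diamond^2=t^2+R(X),\qquad\mathcal M(X)=2Q(0,X)+3\|X\|_F^2+R(X)+2\omega^{-2}\ip EX^2 .
\]
After Step 2, only the type of $\mathcal M$ remains to be checked. Let $k=\lceil(d/B^2)^{1/5}\rceil\le2\sqrt d$. Let $X_1,\dots,X_k$ be $\diamond$-orthonormal and $\diamond$-orthogonal to $Y$. Then $\ip E{X_i}=0$, and the matrices $\sqrt\Gamma\,\cD^{-1/2}X_i$ are orthonormal in the Frobenius inner product.

Let $\cQ$ be the operator of the form $Q(0,\cdot)$ on symmetric matrices. Let $\|\cdot\|_{(k)}$ be the sum of the $k$ largest eigenvalues. By Ky Fan's maximum principle,
\[
\Gamma\textstyle\sum_iQ(0,X_i)\le\|\cD^{1/2}\cQ\cD^{1/2}\|_{(k)}=\|\cQ^{1/2}\cD\cQ^{1/2}\|_{(k)}\le\|\cQ\|_{(k)}+k\|\cQ^{1/2}(\cD-\Id)\cQ^{1/2}\|.
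\]
The first term on the right is $O(\Lambda\sqrt{kd})$ by Lemma~\ref{lem:spec}(ii).

For the second, let $\beta_1\ge\dots\ge\beta_d\ge0$ be the eigenvalues of $D-\Id$, and put $\beta_{d+1}=0$. Let $\Pi_j$ project onto the first $j$ eigenvectors. Then $\cD-\Id=\sum_j(\beta_j-\beta_{j+1})\mathcal P_j$, where $\mathcal P_jX=\frac12(\Pi_jX+X\Pi_j)$. We have $0\preceq\mathcal P_j\preceq\Id$, and matrices in the range of $\mathcal P_j$ have rank at most $2j$. Lemma~\ref{lem:spec}(i) thus gives $\|\cQ^{1/2}\mathcal P_j\cQ^{1/2}\|=\|\mathcal P_j^{1/2}\cQ\mathcal P_j^{1/2}\|\lesssim\Lambda\sqrt j$. Summation by parts and \eqref{eq:D} give
\[
\textstyle\sum_j(\beta_j-\beta_{j+1})\sqrt j\le\sum_j\beta_j/\sqrt j\lesssim\sqrt\Lambda\,\Gamma .
\]
Altogether,
\[
\textstyle\frac1k\sum_i\mathcal M(X_i)\lesssim\Lambda^{3/2}+\Lambda\sqrt{d/k}/B\lesssim\Lambda^{3/2}k^2 .
\]
So $\mathcal M$ has type $(k,O(\Lambda^{3/2}k^2))$, and \textsc{Solve} uses $\Lambda^{O(1)}k$ queries.

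\emph{Step 4: the new natural gradient.} Let $a=(u,X)$ be the output, and let $(\gamma_+,E_+)$ be the natural gradient of $\ell_{s'}$ at $\tau\oplus a$. Since $P\ge0$, we have $F(a)\le F(0)$. As $s'\le s$, the first condition of \eqref{eq:inv} is preserved. The second follows from \eqref{eq:gradF} and Lemma~\ref{lem:solve}.

Let $\Theta=E_+-E$. We have $E_+=(\Id+X)H_a(\Id+X)-\Id$. So Lemma~\ref{lem:ball}, \eqref{eq:drift} and \eqref{eq:level} give $\|\Theta\|\le O(\Lambda^{3/2}\omega)\le1/(12p)$. By \eqref{eq:gradF},
\[
\|E_+-\nabla_XF(a)\|_F\lesssim\|X\|_F\|E_+\|\lesssim\Lambda^{-2}\omega .
\]
Note that $\ip{DE}{\cD^{-1}X'}=\ip E{X'}=0$. It follows that $\nabla P(X)=(\vartheta'-1)E+\Gamma\cD^{-1}X'$, where $\vartheta'=\chi'(\ip EX)\in[\vartheta,1]$. The gradient bound of Lemma~\ref{lem:solve} then gives
\[
\Theta=-\vartheta'E+\Theta',\qquad\|\Theta'+\Gamma\cD^{-1}X'\|_F\lesssim\Lambda^{-2}\omega .
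\]
Using $|\Gamma\cD^{-1}X'|_D^2=\Gamma R(X)$ together with \eqref{eq:D} and \eqref{eq:level}, we obtain
\begin{equation}\label{eq:err}
|\ip{DE}{\Theta'}|\lesssim\Lambda^{-2}\omega\Gamma/\sqrt p,\qquad|\Theta'|_D^2\lesssim\Gamma\omega^2 .
\end{equation}

\emph{Step 5: the potential.} Let $Z=E_+^2-E^2=E\Theta+\Theta E+\Theta^2$, so that $\|pZ\|\le1$. The Golden--Thompson inequality gives $\tr e^{pE^2+pZ}\le\tr(De^{pZ})$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\Psi(E_+)-\Psi(E)\le p\tr(DZ)+p^2\|D^{1/2}Z\|_F^2 .
\]
For the first term,
\[
\tr(DZ)=|(1-\vartheta')E+\Theta'|_D^2-|E|_D^2\le-\vartheta'|E|_D^2+2|\ip{DE}{\Theta'}|+|\Theta'|_D^2 .
\]
We bound the second term in two ways. First, since $D$ and $E$ commute,
\[
\|D^{1/2}Z\|_F\le(2\|E\|+\|\Theta\|)|\Theta|_D\le\vartheta'|E|_D+|\Theta'|_D .
\]
Second, in an eigenbasis of $E$ we have $(D_{ii}-D_{jj})(E_{ii}^2-E_{jj}^2)\ge0$. Summing against $\Theta_{ij}^2$ gives $\|D^{1/2}\Theta E\|_F\le\|D^{1/2}E\Theta\|_F\le\|\Theta\|\,|E|_D$. Hence
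\[
\|D^{1/2}Z\|_F\le3\|\Theta\|\,|E|_D+|\Theta'|_D .
\]
Because $\min\{\vartheta',3\|\Theta\|\}^2\le3\vartheta'\|\Theta\|\le\vartheta'/(4p)$, the two bounds give
\[
p\|D^{1/2}Z\|_F^2\le\tfrac12\vartheta'|E|_D^2+2p|\Theta'|_D^2 .
\]
Now use \eqref{eq:err} and $p^{3/2}\omega=\Lambda^{-1/2}$:
\[
\Psi(E_+)-\Psi(E)\le-\tfrac12p\,\vartheta|E|_D^2+O(\Lambda^{-1/2})\sqrt p\,\omega\Gamma\le-\tfrac12p\,\vartheta|E|_D^2+\tfrac14\sqrt p\,\omega\Gamma .
\]
Suppose that $\Gamma=\sqrt p\,\|DE\|_F$. Then
\[
\ip EY=|E|_D^2/\|DE\|_F\ge\|DE\|_F/\|D\|\ge1/(2\sqrt p)\ge\omega .
\]
Thus $p\,\vartheta|E|_D^2=\sqrt p\,\omega\Gamma$, and $\Psi(E_+)\le4B^2-\omega B/4$. Otherwise $\Gamma=B$, and \eqref{eq:D} gives $\Psi(E)\le B^2$, so $\Psi(E_+)\le2B^2$. In both cases $\Psi(E_+)\le4(B-\omega/32)^2$. This proves the third condition of \eqref{eq:inv}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

At $\tau_0$, both $K$ and $G_K$ vanish. So $|G_s|\lesssim e^{-3\Lambda}$ for $s=e^{4\Lambda}$, and \eqref{eq:inv} holds initially.

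The parameter $s$ reaches zero after $O(\Lambda\sqrt\Delta/\omega)$ passes, all with $B=\sqrt\Delta$. Then $B$ falls to one in steps of $\omega/32$. By Lemma~\ref{lem:step}, the number of queries in the first loop is at most
\[
\Lambda^{O(1)}\Big[\sqrt\Delta\,\big(1+(d/\Delta)^{1/5}\big)+\int_0^{\sqrt\Delta}\big(1+d^{1/5}B^{-2/5}\big)\,dB\Big]=\Lambda^{O(1)}\big(\sqrt\Delta+d^{1/5}\Delta^{3/10}\big).
\]

After this loop, $\tau\in\cS$ and $\|E\|_F^2\le\Psi(E)/p\le4\Lambda^{-5}$. Hence $\varrho(\tau)\lesssim\Lambda^{-5}$. Apply Lemma~\ref{lem:solve} with $P=0$, $Y=0$, the Frobenius norm and $\varrho=\varrho(\tau)$. Condition (a) is Lemma~\ref{lem:ball}(iv), and (b) is immediate. By Lemma~\ref{lem:spec}(ii), condition (c) holds with $k=\lceil d^{1/5}\rceil$ and $\lambda=O(\Lambda k^2)$.

So each pass of the second loop costs $\Lambda^{O(1)}d^{1/5}$ queries and stays in $\cS$. By \eqref{eq:gradF}, it multiplies $\varrho(\tau)$ by at most $O(\kappa_de^{-6\Lambda})\le\frac12$. The loop ends after $O(\log(1/\eps))$ passes. Lemma~\ref{lem:ball}(iv) then bounds the gap by $\eps$.\hfill$\square$

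\subsection{Proof of Corollary~\ref{cor}}

By affine invariance, assume that $\tau_0=(0,\Id)$. Put $\Xi=Ad\nu$. Choose a power of two $T_0=\Xi^{O(\nu)}$ with $T_0\ge A\,\E(1+|z|)^\nu$. For $1\le T\le T_0$, let $\cL_T$ be the objective of the loss $\ell/T$. Then
\begin{equation}\label{eq:coercive}
\cL_T(m,C)\ge\frac{c(|m|+\|C\|)}{AT}-\frac AT-d\log\|C\|,\qquad\cL_T(\tau_0)\le\frac{T_0}T .
\end{equation}
So the gap of $\tau_0$ is at most $\Xi^{O(\nu)}$. On every sublevel set of height $\Xi^{O(\nu)}$, we have $|m|+\|C\|\le\Xi^{O(\nu)}$. On its enlargement as in $\cS^+$, we then have $\|\ell\|_{L^2(q_\tau)}\le\Xi^{O(\nu^2)}$. Thus \eqref{eq:Lambda} holds with $\Lambda=O(\nu^2\log\Xi)$ for any starting point in such a set with $\|C^{-1}\|\le\Xi^{O(\nu^2)}$. If $\Delta\le d$, then $\sqrt\Delta\le d^{1/5}\Delta^{3/10}$, and Theorem~\ref{thm:main} gives the claim.

If $\Delta>d$, run Algorithm~\ref{alg} on $\ell/T$ for $T=T_0,T_0/2,\dots,1$. Start each run at the previous output, and use accuracy $\frac12$ in all runs but the last. By \eqref{eq:coercive}, the first run has initial gap $O(d\Lambda)$.

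Let $\tau$ be the output at temperature $T$. Shrink $q_\tau$ by a factor of two toward a minimizer of $\ell$. By convexity this at least halves the expected loss, and it costs $d\log2$ in entropy. Hence $\E_{q_\tau}[\ell]/T\le1+2d\log2$. Since $\ell\ge0$,
\[
\cL_{T/2}(\tau)=\cL_T(\tau)+\E_{q_\tau}[\ell]/T\le\min\cL_{T/2}+O(d).
\]
The output also has $W\succeq\Id/2$. For every unit vector $v$, this gives
\[
\tfrac12\le v^\top Wv=T^{-1}\E[(v^\top z)\,(Cv)^\top\nabla\ell]\le|Cv|\,\|\nabla\ell\|_{L^2(q_\tau)} .
\]
Convexity gives $|\nabla\ell(x)|\le A(2+|x|)^\nu$ almost everywhere, so $\|C^{-1}\|\le\Xi^{O(\nu^2)}$. All $O(\Lambda)$ runs therefore admit the same $\Lambda$ and have initial gap $O(d\Lambda)$. By Theorem~\ref{thm:main}, they use $\Lambda^{O(1)}(\sqrt d+d^{1/5}\log(1/\eps))$ queries in total.

For the last claim, let $x_*$ minimize $\ell$. Then $|x-x_*|^2/(2\kappa)\le\ell(x)\le\kappa|x-x_*|^2/2$. Comparing $\tau_0$ with $(x_*,\Id)$ gives $\ell(0)\le\E\,\ell(z)\le\kappa d/2+\Delta$. So $|x_*|^2\le\kappa(\kappa d+2\Delta)$, and the growth condition holds with $\nu=2$ and $A=O(\kappa^3(d+\Delta))$.\hfill$\square$

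\end{document}
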